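# Kaczmarz algorithm, least squares, and negative relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a noisy linear system, the Kaczmarz algorithm with a fixed relaxation parameter generally stalls away from the least squares solution. We study how fast this error can be removed when rows and relaxation parameters are prescribed in advance. The systems have $m\ge3$ unit rows, smallest singular value at least $\sigma$, and initial error and least squares residual at most one. For parameters in $[0,1]$, fixed $m$ and fixed small $\sigma$, the best worst case error after $k$ steps has exact order $k^{-2}$. Arbitrarily small negative parameters remove this barrier. One sequence $\alpha_k\to0$, depending only on $m$, makes the cyclic algorithm converge to the least squares solution of every such system, with error eventually below $\exp(-k^{1/(2m^2)})$ along a fixed sequence of times. A second construction reaches accuracy $\varepsilon$ in $m^2\sigma^{-2}\exp(O((\log\log\frac{m}{\sigma\varepsilon})^2))$ steps. It rests on splitting formulas of order $p$ with only $mp^{O(\log p)}$ factors.

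*Key words and phrases.* Kaczmarz, row action method, inconsistent system, relaxation parameter, splitting method, incremental gradient.

## 1. Introduction

Let $A$ be an $m\times d$ matrix of full column rank, whose rows $a_1,\dots,a_m$ have unit length. The Kaczmarz algorithm [**12**] for $Ax=b$ reads

$$\begin{aligned}&\text{Initialize }x^{(0)}\\&x^{(k+1)}=x^{(k)}+\alpha_k\big(b_{i(k)}-\langle a_{i(k)},x^{(k)}\rangle\big)a_{i(k)},\quad k\ge0.\end{aligned}\tag{1.1}$$

We call the sequence of pairs $(i(k),\alpha_k)$ a *schedule*. It is *cyclic* if $i(k)=(k\bmod m)+1$. Inserting steps with $\alpha_k=0$ makes any schedule cyclic, and multiplies its length by at most $m$.

For consistent systems and a fixed parameter in $(0,2)$, convergence is linear. See [**20**] for random rows, and [**5, 23**] for the cyclic order. Noise makes the system inconsistent, and the natural target is then the least squares solution $x^*$. The estimates of Needell [**16**] for random rows and of Chen [**5**, Theorem 3.2] for the cyclic order contain a noise term that does not decay.

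The classical remedy is underrelaxation. Censor, Eggermont and Gordon [**3**] proved that the limit cycles shrink to $x^*$ as the parameter tends to zero. Decreasing parameters give an error $O(k^{-1})$ in the cyclic order [**11**], and a root mean square error $O(k^{-1/2})$ with random rows [**2**]; see also [**14**]. The extended Kaczmarz algorithm [**24**] converges linearly, but it stores a second vector and acts on the columns of $A$. This leaves the question of how much the iteration (1.1) itself can achieve.

Throughout, $m\ge3$ and $0<\sigma\le1$. Let $\mathcal S(m,\sigma)$ be the set of problems $(A,b,x^{(0)})$ with $m$ unit rows such that

$$A^TA\succeq\sigma^2I,\qquad\|b-Ax^*\|\le1,\qquad\|x^{(0)}-x^*\|\le1 .$$

The last two conditions only fix the scale. For an interval $\mathcal I$ containing $0$, define

$$E_k(\mathcal I)=\inf\ \sup_{\mathcal S(m,\sigma)}\|x^{(k)}-x^*\|,\tag{1.2}$$

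where the infimum runs over all schedules of length $k$ with parameters in $\mathcal I$. Thus a schedule may depend on $m,\sigma$ and $k$, but it does not see the data.

Our first contribution is Theorem 3.1: for small $\sigma$, the quantity $E_k([0,1])$ has exact order $k^{-2}$. Corollary 3.3 extends the barrier to all nonnegative schedules whose iterates always converge to $x^*$.

The second and main contribution is that the sign of the parameters causes this barrier. For every $\eta>0$, Theorem 4.4 gives

$$E_k([-\eta,\eta])\le\exp\big(-k^{1/(2m^2)}\big)\quad\text{for all large }k.$$

So for fixed $m$ and $\sigma$, the cost of accuracy $\varepsilon$ drops from $\varepsilon^{-1/2}$ to a power of $\log(1/\varepsilon)$, with one row per step and no auxiliary vector. Theorem 4.1 gives a bound that is only slightly worse in $\varepsilon$ and is nearly quadratic in $m$ and $1/\sigma$. These are existence results in exact arithmetic, with large constants. We do not claim that the schedules are practical.

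Section 2 relates (1.1) to splitting methods. Sections 3 and 4 treat nonnegative and signed parameters, and Section 5 discusses gradient methods. The letters $c,C$ denote positive constants, which are absolute unless a dependence is shown.

## 2. Connection with splitting methods

**2.1. Kaczmarz steps as exponentials.** The link between the Kaczmarz algorithm and splitting of a gradient flow is known; see [**15**]. We use it in the following form. Let $r=b-Ax^*$, so that $A^Tr=0$, and assume $\|r\|\le1$. Put

$$P_i=\begin{pmatrix}a_i\\0\end{pmatrix}\begin{pmatrix}a_i^T&-r_i\end{pmatrix},\qquad H=\sum_{i=1}^mP_i=\begin{pmatrix}A^TA&0\\0&0\end{pmatrix}.\tag{2.1}$$

Then $P_i^2=P_i$ and $\|P_i\|\le2$. A step on row $i$ multiplies the vector $(x-x^*,1)$ by $I-\alpha P_i$. For $\alpha<1$,

$$I-\alpha P_i=e^{-\tau P_i},\qquad\alpha=1-e^{-\tau}.\tag{2.2}$$

The numbers $\alpha$ and $\tau$ have the same sign, and $|\alpha|\le2|\tau|$ when $|\tau|\le1$. The matrix $e^{-hH}$ does not involve the noise, so we will try to imitate it.

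LEMMA 2.1. *Suppose $A^TA\succeq\sigma^2I$. Let $W$ be the matrix of a block of steps, with $\|W-e^{-hH}\|\le\beta$ and $h\ge0$. If $J\beta\le1$, then $J$ repetitions of the block send $x$ to a point $x'$ with*

$$\|x'-x^*\|\le e^{-\sigma^2Jh}\|x-x^*\|+2J\beta\,(1+\|x-x^*\|).$$

PROOF. Since $\|e^{-hH}\|=1$, we have $\|W^J-e^{-JhH}\|\le(1+\beta)^J-1\le2J\beta$. Apply this to $(x-x^*,1)$. □

**2.2. The classical order barrier.** Splitting formulas with nonnegative coefficients have order at most two for general operators, by Sheng [**18**], Suzuki [**22**], and Goldman and Kaper [**10**]. This suggests the exponent in Theorem 3.1, but does not prove it. Those results concern one formula as its step size tends to zero. Our schedules may change with $k$ and take long steps, and they only have to find the equilibrium of the flow.

With negative coefficients, Suzuki's recursion [**21**] reaches any order $p$ with exponentially many factors. Optimizing $p$ gives the familiar cost $\exp(O(\sqrt{\log(1/\varepsilon)}))$; see [**6**] for the error theory. By Lemma 2.1 this cost carries over to (1.1). Table 1 compares it with the other rates.

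| Schedule | Steps for accuracy $\varepsilon$ |
|---|---|
| Random rows, decreasing parameters [**2**] | $O(\varepsilon^{-2})$ |
| Cyclic order, decreasing parameters [**11**] | $O(\varepsilon^{-1})$ |
| Best schedule in $[0,1]$, Theorem 3.1 | $\Theta(\varepsilon^{-1/2})$ |
| Signed, from Suzuki's formulas [**21**] | $\exp(O(\sqrt{\log(1/\varepsilon)}))$ |
| Signed, Theorem 4.1 | $\exp(O((\log\log(1/\varepsilon))^2))$ |
| Signed, Theorem 4.4 | $O((\log(1/\varepsilon))^{2m^2})$ |

TABLE 1. Cost of approximating $x^*$ by (1.1), for fixed $m$ and fixed small $\sigma$.

## 3. Convergence rate with nonnegative relaxation

THEOREM 3.1. *There are absolute constants $c,\sigma_0>0$ such that for all $m\ge3$, $\sigma\le\sigma_0$ and $k\ge1$,*

$$c\,k^{-2}\le E_k([0,1])\le C(m,\sigma)\,k^{-2}.\tag{3.1}$$

*The lower bound already holds on three fixed problems that differ only in the numbering of their rows. The upper bound holds for every $\sigma$.*

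**3.1. Three lines in the plane.** Let $0<\delta\le1/2$, and read indices modulo 3. For $j=1,2,3$, *system $j$* consists of the equations

$$\begin{aligned}\text{row }j:&\quad x_1=-2,\\ \text{row }j+1:&\quad\sqrt{1-\delta}\,x_1+\sqrt\delta\,x_2=1/\sqrt{1-\delta},\\ \text{row }j+2:&\quad\sqrt{1-\delta}\,x_1-\sqrt\delta\,x_2=1/\sqrt{1-\delta}.\end{aligned}\tag{3.2}$$

Here $A^TA=\operatorname{diag}(3-2\delta,2\delta)$, $A^Tb=0$ and $\|b\|\le3$. In particular $x^*=0$. If $m>3$, we add a third unknown, start it at zero, and let all other rows be $x_3=0$. Steps on these rows do nothing.

We run the same schedule on all three systems. For the iterate of system $j$, write $\xi_j=x_1$ and $\zeta_j=\sqrt{(1-\delta)/\delta}\,x_2$. This defines $\xi,\zeta\in\mathbb R^3$.

LEMMA 3.2. *There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Suppose the starting points satisfy*

$$\frac1\delta\sum_j\xi_j+\frac{\|\zeta\|^2}{400}-10\|\xi\|^2\ge1.\tag{3.3}$$

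*Then after any $k\ge1$ steps with parameters in $[0,1]$, one of the three iterates has norm at least $c(\delta)k^{-2}$.*

PROOF. By continuity we may assume that all parameters are less than 1. By (2.2), a step on row $i$ is the flow $x'=(b_i-\langle a_i,x\rangle)a_i$ run for a time $\tau\ge0$. Joining the steps gives a trajectory on an interval $[0,T]$. While row $i$ is active, put

$$f_j=\mathbf 1_{\{j=i\}}-\tfrac13,\qquad\theta_j=f_{j+1}-f_{j+2},\qquad\text{so that}\quad\theta_j^2=\tfrac23-f_j .$$

From (3.2) we get

$$\begin{aligned}\xi_j'&=-3f_j-\xi_j+\delta(\theta_j^2\xi_j-\theta_j\zeta_j),\\ \zeta_j'&=\theta_j-\theta_j\xi_j+\delta(\theta_j\xi_j-\theta_j^2\zeta_j).\end{aligned}\tag{3.4}$$

Define $y\in\mathbb R^3$ by $y'=f-y$ and $y(0)=0$. This vector measures the recent imbalance among the rows. It stays in the convex hull of the three values of $f$, so $\sum_jy_j=0$ and $\|y\|^2\le2/3$. Set

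$$\psi_j=y_{j+1}-y_{j+2},\qquad v=\xi+3y,\qquad u=\zeta-\psi,\qquad N^2=\|y\|^2+\|u\|^2+\|v\|^2.$$

Then, with absolute implied constants,

$$\psi'=\theta-\psi,\qquad v'=-v+O(\delta N),\qquad u_j'=\psi_j+3\theta_jy_j-\theta_jv_j+O(\delta N).\tag{3.5}$$

Since the entries of $y$ sum to zero, direct expansion gives

$$\langle f,y\rangle=y_i,\quad\langle\theta,\psi\rangle=3y_i,\quad\|\psi\|^2=3\|y\|^2,\quad\sum_j\theta_j\psi_jy_j=\|y\|^2-3y_i^2.\tag{3.6}$$

Let $\lambda=1-2\delta/3$, and write $\mathcal DF=F'+\lambda F$. By (3.4)–(3.6),

$$\begin{aligned}\mathcal D\Big(\frac1\delta\sum_j\xi_j\Big)&=-\langle f,\xi\rangle-\langle\theta,\zeta\rangle=-\langle f,v\rangle-\langle\theta,u\rangle,\\ \mathcal D\langle y,v\rangle&=\langle f,v\rangle-\langle y,v\rangle+O(\delta N^2),\\ \mathcal D\langle\psi,u\rangle&=\langle\theta,u\rangle+6\|y\|^2-9y_i^2-\sum_j\theta_j\psi_jv_j+O(\delta N^2),\\ \mathcal D\Big(3\sum_jy_j^3\Big)&=9y_i^2-3\|y\|^2-6\sum_jy_j^3+O(\delta N^2).\end{aligned}$$

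Let $\Phi_1$ be the sum of the four functions being differentiated. The terms $\langle f,v\rangle$, $\langle\theta,u\rangle$ and $9y_i^2$ cancel in $\mathcal D\Phi_1$. Among vectors with zero sum and given norm, $\sum_jy_j^3$ is largest in the direction $(2,-1,-1)$. Hence $\sum_jy_j^3\le\|y\|^3/\sqrt6\le\|y\|^2/3$, and

$$\mathcal D\Phi_1\ge\|y\|^2-3\|y\|\|v\|-C\delta N^2\ge\tfrac34\|y\|^2-9\|v\|^2-C\delta N^2.$$

By (3.5) we also have $\|u'\|\le5\|y\|+\|v\|+C\delta N$, and therefore

$$\mathcal D\|u\|^2\ge\tfrac12\|u\|^2-100\|y\|^2-4\|v\|^2-C\delta N^2,\qquad\mathcal D(-\|v\|^2)\ge\|v\|^2-C\delta N^2.$$

Now put $\Phi=\Phi_1+\|u\|^2/400-10\|v\|^2$. For $\delta$ below an absolute constant $\delta_0$,

$$\mathcal D\Phi\ge\tfrac12\|y\|^2+\tfrac1{800}\|u\|^2+\tfrac12\|v\|^2-C\delta N^2\ge\tfrac14\|y\|^2.\tag{3.7}$$

Assumption (3.3) says that $\Phi(0)\ge1$. Integrating (3.7),

$$\Phi(T)\ge e^{-T}+\frac14\int_0^Te^{-(T-t)}\|y(t)\|^2\,dt.$$

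During a step on row $i$, the coordinate $y_i$ is nondecreasing, with speed at least $1/3$ as long as $|y_i|\le1/(12k)$. So each step spends time at most $1/(2k)$ in the region $\|y\|\le1/(12k)$. If $T\ge1$, it follows that $\|y\|>1/(12k)$ on at least half of $[T-1,T]$. If $T<1$, then $\Phi(T)\ge1/e$. In both cases $\Phi(T)\ge ck^{-2}$.

Finally, $\Phi$ is a polynomial in $(\xi,\zeta,y)$, and $y$ is bounded. At $\xi=\zeta=0$ its value is

$$3\sum_jy_j^3+\tfrac3{400}\|y\|^2-90\|y\|^2\le0.$$

Thus $\Phi\le C(\delta)(\|\xi\|+\|\zeta\|)$ whenever $\|\xi\|+\|\zeta\|\le1$, which proves the lemma. □

**3.2. The optimal rate.**

PROOF OF THEOREM 3.1. Fix $\delta=\min(\delta_0,1/11)$ and $\sigma_0=\sqrt{2\delta}$. Start all three systems at $(1,0)$. The left side of (3.3) is $3/\delta-30\ge1$, so Lemma 3.2 applies. Dividing $b$ and $x^{(0)}$ by 3 puts the three problems in $\mathcal S(m,\sigma)$ and gives the lower bound.

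For the upper bound we use symmetric sweeps, that is, Strang splitting. Forward and backward passes were used for gradient methods in [**17**]. The block

$$S(\tau)=e^{-\tau P_1/2}\cdots e^{-\tau P_m/2}\,e^{-\tau P_m/2}\cdots e^{-\tau P_1/2}$$

has $2m$ steps and agrees with $e^{-\tau H}$ through degree two. So $\|S(\tau)-e^{-\tau H}\|\le4(m\tau)^3$ for $0\le2m\tau\le1$. Apply $S(\tau_j)$ with $\tau_j=4/(\sigma^2j)$ for $j=j_0,j_0+1,\dots$, and let $e_j$ be the error before block $j$. If $j_0=j_0(m,\sigma)$ is large, Lemma 2.1 gives

$$e_{j+1}\le(1-3/j)\,e_j+B/j^3,\qquad B=\max(j_0^2,\,512m^3\sigma^{-6}).$$

Since $j^{-2}-2j^{-3}\le(j+1)^{-2}$, induction yields $e_j\le B/j^2$. Use $\lfloor k/(2m)\rfloor$ blocks, and set the remaining parameters to zero. □

Overrelaxation does not help if the whole sequence of iterates is required to converge.

COROLLARY 3.3. *Suppose an infinite schedule with $\alpha_k\ge0$ makes (1.1) converge to $x^*$ for every system with $m\ge3$ unit rows and full column rank, and every starting point. Then there are three such problems and $c>0$, depending on the schedule, for which the largest of the three errors is at least $ck^{-2}$ for all large $k$.*

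PROOF. Take a system in which no entry of $r$ vanishes. Its steps have length $\alpha_k|r_{i(k)}+o(1)|$, so $\alpha_k\to0$. Fix $k_0$ such that $\alpha_k\le1$ for $k\ge k_0$.

Start the systems (3.2) at $\xi_j=0$, $\zeta_j=1/\delta$. A step with any parameter $\alpha$ adds $\alpha$ times the right side of (3.4) to $(\xi,\zeta)$. So after $k_0$ steps, $|\xi_j|\le B$ and $|\zeta_j-1/\delta|\le B$, where $B$ does not depend on $\delta$. For small $\delta$ these points satisfy (3.3). Apply Lemma 3.2 to the remaining steps. □

## 4. Convergence rate with signed relaxation

**4.1. A bound polynomial in the number of rows.**

THEOREM 4.1. *Let $0<\eta\le1$ and $0<\varepsilon\le1/2$. There is a schedule with parameters in $[-\eta,\eta]$ and length*

$$k\le\frac{m^2}{\eta\sigma^2}\exp\Big(C\big(\log\log\tfrac{m}{\sigma\varepsilon}\big)^2\Big)\tag{4.1}$$

*such that $\|x^{(k)}-x^*\|\le\varepsilon$ for every problem in $\mathcal S(m,\sigma)$.*

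Suzuki's recursion raises the order of a formula by two and multiplies its length by a constant. We will instead double the order and multiply the length by a polynomial in the order. A quasipolynomial bound of the same form occurs in the work of Dudík and Schulman [**9**] on words with equal subsequence counts.

A block of steps can be repeated or inverted, but we cannot take a fractional power of it. We therefore need to turn real linear combinations into signed sums. The next lemma does this, in the spirit of Kane's bounds for equal weight quadrature [**13**].

LEMMA 4.2. *Let $\Gamma$ be a compact, path connected set containing $0$ in a real vector space of dimension at most $M$. Suppose $|\ell(v)|\le R\max_\Gamma|\ell|$ for every linear functional $\ell$. Then $v$ is a sum of at most $M(R+M+1)$ elements of $\Gamma\cup(-\Gamma)$.*

PROOF. The vector $v$ lies in the span of $\Gamma$, which we may take to be $\mathbb R^M$. Choose a basis $e_1,\dots,e_M\in\Gamma$ whose determinant has maximal absolute value. By Cramer's rule, points of $\Gamma$ have coordinates in $[-1,1]$ in this basis. So $v$ has coordinates in $[-R,R]$.

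Let $\gamma_l:[0,1]\to\Gamma$ be a path from $0$ to $e_l$. Extend it to $\mathbb R$ by $\gamma_l(t+1)=\gamma_l(t)+e_l$. The map $G(t)=\sum_l\gamma_l(t_l)$ is continuous, and $G(t)-t$ is bounded in these coordinates. Brouwer's theorem, applied to $t\mapsto v+t-G(t)$ on a large ball, gives $t$ with $G(t)=v$. Writing $n_l=\lfloor t_l\rfloor$, we get

$$v=\sum_l\gamma_l(t_l-n_l)+\sum_ln_le_l .$$

Comparing coordinates shows that $|n_l|\le R+M$. □

LEMMA 4.3. *Let $X_1,\dots,X_m$ be noncommuting variables with sum $X$, and let $p\ge2$ be a power of two. There is a product*

$$U(h)=\prod_{l=1}^Ne^{ht_lX_{i_l}},\qquad t_l\in[-1,1],\qquad m\le N\le m\exp(C\log^2p),$$

*such that $U(h)=e^{hX}+O(h^p)$ as a formal power series.*

PROOF. For $p=2$ take $e^{hX_1}\cdots e^{hX_m}$. Given $U$ for $p$, we construct a product for $2p$ with at most $67p^4N$ factors. The bound on $N$ then follows by induction.

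For $s,t\in[0,1]$ put $g(s,t)=e^{shX}U((t-s)h)e^{-thX}$. Then $g(s,t)=1+O(h^p)$. Let $\mathcal V$ be the space of real polynomials in $(s,t)$ of degree less than $2p$ that are divisible by $(t-s)^2$. Its dimension is at most $2p^2$. For $p\le q<2p$, the coefficient of $h^qX_{j_1}\cdots X_{j_q}$ in $g$ belongs to $\mathcal V$. Modulo $h^{2p}$, multiplying series of the form $1+O(h^p)$ adds these coefficients, and inverting such a series changes their signs.

Consider the loop

$$\Lambda(s,t)=g(0,s)\,g(s,t)\,g(0,t)^{-1}=U(sh)\,U((t-s)h)\,U(th)^{-1}.$$

It is a product of $3N$ factors of the required form, and so is its inverse. A coefficient $\varphi\in\mathcal V$ of $g$ gives the coefficient

$$\tilde\varphi(s,t)=\varphi(0,s)+\varphi(s,t)-\varphi(0,t)$$

of $\Lambda$. Since $\varphi$ and its gradient vanish on the diagonal, $\varphi(0,1)=\int_0^1(\partial_s\tilde\varphi)(t,t)\,dt$. Markov's inequality states that $\max_{[0,1]}|F'|\le2n^2\max_{[0,1]}|F|$ for a polynomial $F$ of degree $n$. Hence

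$$|\varphi(0,1)|\le8p^2\max_{[0,1]^2}|\tilde\varphi|\qquad(\varphi\in\mathcal V).\tag{4.2}$$

Let $\Gamma\subset\mathcal V^*$ be the set of functionals $\varphi\mapsto\tilde\varphi(s,t)$ with $(s,t)\in[0,1]^2$. It is compact and path connected, and it contains $0$. By (4.2), Lemma 4.2 applies to the functional $\varphi\mapsto-\varphi(0,1)$, with $M=2p^2$ and $R=8p^2$. We obtain at most $22p^4$ points $(s_j,t_j)$ and signs $\epsilon_j$ such that

$$\varphi(0,1)+\sum_j\epsilon_j\tilde\varphi(s_j,t_j)=0\qquad\text{for all }\varphi\in\mathcal V.$$

This means $\big(\prod_j\Lambda(s_j,t_j)^{\epsilon_j}\big)g(0,1)=1+O(h^{2p})$. Multiplying on the right by $e^{hX}$ gives

$$\Big(\prod_j\Lambda(s_j,t_j)^{\epsilon_j}\Big)U(h)=e^{hX}+O(h^{2p}).$$

The left side has at most $(66p^4+1)N$ factors. □

PROOF OF THEOREM 4.1. Substitute $X_i=-P_i$ in Lemma 4.3 and take $h=\eta/(2N)$. By (2.2), $U(h)$ is a block of $N$ steps with parameters in $[-\eta,\eta]$. The terms of degree $q$ in $U(h)$ and in $e^{-hH}$ have norm at most $(2Nh)^q/q!$. Therefore

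$$\|U(h)-e^{-hH}\|\le2\sum_{q\ge p}\frac{(2Nh)^q}{q!}\le\beta:=\frac{8Nh}{p!}.$$

Let $T=\sigma^{-2}\log(2/\varepsilon)$, and repeat the block $J=\lceil T/h\rceil\le2T/h$ times. Then $J\beta\le16NT/p!\le CmTe^{-p}$. There is a power of two $p\le C\log\frac m{\sigma\varepsilon}$ for which this is at most $\varepsilon/8$. By Lemma 2.1, the final error is at most $\varepsilon/2+4J\beta\le\varepsilon$. The number of steps is $JN\le4N^2T/\eta$, which gives (4.1). □

**4.2. Stretched exponential convergence.** The next theorem also uses that the matrices $P_i$ have rank one.

THEOREM 4.4. *Let $m\ge3$, $0<\eta\le1$ and $\gamma=1/(2m^2)$. There are parameters $\alpha_k\in[-\eta,\eta]$ tending to zero, and times $k_1<k_2<\cdots$ with $k_{j+1}/k_j\to1$, depending only on $m$ and $\eta$, with the following property. For every system with $m$ unit rows and full column rank, and every starting point, the cyclic algorithm (1.1) converges to $x^*$, and*

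$$\|x^{(k_j)}-x^*\|\le\exp(-k_j^{\gamma})\quad\text{for all large }j.\tag{4.3}$$

*Moreover, $E_k([-\eta,\eta])\le\exp(-k^\gamma)$ for all $k\ge k_0(m,\sigma,\eta)$.*

We approximate $e^{-hH}$ by repeatedly correcting a small remainder, as in the Solovay–Kitaev theorem [**7**]. That theorem treats matrices that are known. Here the same steps must work for all data at once, and we use a Newton iteration in a scale of norms, in the manner of Nash and Moser.

Regard $P_i$ as a matrix valued function of the data $(A,r)$, where $A^Tr=0$ and $\|r\|\le1$. The bounded functions of this kind form a Banach algebra under the supremum of the operator norm. In this subsection $\|\cdot\|$ denotes that norm for such functions. By (2.1),

$$P_{i_1}\cdots P_{i_q}=\langle a_{i_1},a_{i_2}\rangle\cdots\langle a_{i_{q-1}},a_{i_q}\rangle\begin{pmatrix}a_{i_1}\\0\end{pmatrix}\begin{pmatrix}a_{i_q}^T&-r_{i_q}\end{pmatrix}.$$

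There are $D=m(m-1)/2$ inner products of distinct rows, so

$$\dim\operatorname{span}\{P_{i_1}\cdots P_{i_q}:1\le q\le\ell\}\le m^2\ell^D.\tag{4.4}$$

We also need the Baker–Campbell–Hausdorff formula in Dynkin's form [**1, 8**]. If $\sum_l\|Y_l\|<\log2$, then $e^{Y_1}\cdots e^{Y_N}=e^Y$, where

$$Y=\sum_lY_l+\sum_{q\ge2}\frac1q\sum_{l_1,\dots,l_q}c_{l_1\cdots l_q}\,[Y_{l_1},[Y_{l_2},\dots,[Y_{l_{q-1}},Y_{l_q}]\dots]].\tag{4.5}$$

Here $c_{l_1\cdots l_q}$ are the coefficients of the associative series $\log(e^{Y_1}\cdots e^{Y_N})$. Expanding the logarithm shows that, for $s_l\ge0$ with sum $s\le1/10$,

$$\sum_{q\ge2}\sum_{l_1,\dots,l_q}|c_{l_1\cdots l_q}|\,s_{l_1}\cdots s_{l_q}\le-\log(2-e^s)-s\le2s^2.\tag{4.6}$$

LEMMA 4.5. *Let $n\ge2$ be a power of two, $\omega=n^{-3}$ and $h=\omega/(100m)$. There is a product $W_n$ of at most $C(m)n^{2D+3}$ factors $e^{-\tau P_i}$ with $|\tau|\le\omega$, chosen independently of the data, such that*

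$$\|W_n-e^{-hH}\|\le\omega e^{-n}.$$

*The product of any initial run of its steps is within $e^{7/n}-1$ of the identity.*

PROOF. An *atom of depth $\ell$* is an element $Q=VP_iV^{-1}$, where $V$ is a product of $\ell$ factors $e^{\pm\omega P_j}$. It is idempotent, and $\|Q\|\le2e^{4\omega\ell}$. Its exponential $e^{tQ}=Ve^{tP_i}V^{-1}$ takes $2\ell+1$ steps. For $1/n\le\kappa\le1$ define

$$|Z|_\kappa=\inf\Big\{\sum_l|t_l|e^{\kappa\ell_l}:\ Z=\sum_lt_lQ_l,\ Q_l\text{ an atom of depth }\ell_l\Big\},$$

where countable sums with real coefficients are allowed. This quantity is countably subadditive and nondecreasing in $\kappa$. Since $\kappa\ge4\omega$, we have $\|Z\|\le2|Z|_\kappa$.

For an idempotent $Q$ we have $e^{tQ}=I+(e^t-1)Q$, and so

$$[Q,Q']=\frac{e^{\omega Q}Q'e^{-\omega Q}-e^{-\omega Q}Q'e^{\omega Q}}{2\sinh\omega}.$$

If $Q,Q'$ are atoms of depths $\ell,\ell'$, both terms of the numerator are atoms of depth $2\ell+1+\ell'$. With $K=2/\omega$ and $2/n\le\kappa\le1$, it follows that

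$$|[Z,Z']|_{\kappa/2}\le K\,|Z|_\kappa\,|Z'|_{\kappa/2}.\tag{4.7}$$

Let $R=\log_2n$ and $L=n^2$. For $0\le j\le R$ put

$$\kappa_j=2^{-j},\qquad\rho_j=\frac{e^{-2^j}}{16K}.$$

We construct elements $Z_j$ with $|Z_j|_{\kappa_j}<\rho_j$, and blocks of steps $V_j$ with $e^{Z_j}=V_je^{Z_{j+1}}$. Start with $Z_0=-hH$, for which $|Z_0|_1\le\omega/100<\rho_0$.

Given $Z_j$ with $j<R$, choose a representation whose weighted sum is less than $\rho_j$. Split it as $Z_j=Z'+Z''$, where $Z'$ contains the atoms of depth at most $L$. Since $\kappa_jL/2\ge n\ge2^j+1$,

$$|Z''|_{\kappa_{j+1}}\le e^{-\kappa_jL/2}\rho_j\le8K\rho_j^2.\tag{4.8}$$

There are finitely many atoms of depth at most $L$, so $Z'$ is a finite sum. We shorten it by Carathéodory's argument. If its atoms are linearly dependent, move the coefficients along a linear relation, in a direction that does not increase the weighted sum, until one coefficient vanishes. Repeating this leaves linearly independent atoms. By (4.4), we arrive at

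$$Z'=\sum_{l=1}^Nt_lQ_l,\qquad N\le m^2(2L+1)^D,\qquad\sum_l|t_l|e^{\kappa_j\ell_l}<\rho_j.$$

Let $V_j=e^{t_1Q_1}\cdots e^{t_NQ_N}$, and define $Z_{j+1}$ by applying (4.5) to $V_j^{-1}e^{Z_j}$. The quantities $|\cdot|_{\kappa_j}$ of the $N+1$ exponents have a sum $s<2\rho_j$. Thus (4.5) converges, and $Ks<1/10$. The linear term of (4.5) is $Z''$. By (4.7), a nested bracket of $q$ exponents has $|\cdot|_{\kappa_{j+1}}$ at most $K^{q-1}$ times the product of their $|\cdot|_{\kappa_j}$. The weight is halved only once, however long the bracket is. Now (4.6) and (4.8) give

$$|Z_{j+1}|_{\kappa_{j+1}}\le8K\rho_j^2+2Ks^2<16K\rho_j^2=\rho_{j+1}.$$

This completes the induction.

Put $W_n=V_0\cdots V_{R-1}$, so that $W_n=e^{-hH}e^{-Z_R}$. Then

$$\|W_n-e^{-hH}\|\le e^{2\rho_R}-1\le\omega e^{-n}.$$

The number of steps is at most $Rm^2(2L+1)^{D+1}\le C(m)n^{2D+3}$. Each step has $|\tau|=\omega$ or $|\tau|=|t_l|\le\omega$.

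An initial run of steps consists of complete factors $e^{t_lQ_l}$ and at most $2L+1$ further steps. The norms of their exponents add up to at most $2\sum_j\rho_j+2(2L+1)\omega\le7/n$. This proves the last assertion. □

PROOF OF THEOREM 4.4. Insert zero parameters so that $W_n$ becomes a whole number of cyclic sweeps, of total length exactly $C(m)n^{2D+3}$ for a suitable integer $C(m)$. *Stage $n$* consists of $J_n=n/h=100mn^4$ copies of $W_n$. We run the stages $n=n_0,2n_0,4n_0,\dots$, where the power of two $n_0$ satisfies $2n_0^{-3}\le\eta$ and $100mn_0e^{-n_0}\le1$. The parameters lie in $[-\eta,\eta]$ and tend to zero. Let $k_j$ be the times at which a block ends. The length of a block in stage $n$ is an $O(n^{-4})$ fraction of the length of the preceding stage, so $k_{j+1}/k_j\to1$.

Consider a problem in $\mathcal S(m,\sigma)$, and let $e_n$ be the error at the start of stage $n$. By Lemmas 2.1 and 4.5, the error after $J\le J_n$ blocks of this stage is at most

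$$e^{-\sigma^2Jh}e_n+200mne^{-n}(1+e_n).\tag{4.9}$$

In particular $e_{2n}\le(e^{-\sigma^2n}+200mne^{-n})(1+e_n)$. So the $e_n$ are bounded, and then $e_n\le e^{-\sigma^2n/4}$ for large $n$. By (4.9), the errors at the start of stage $n$ and at the ends of its blocks are at most $e^{-\sigma^2n/5}$ for large $n$. These estimates are uniform over $\mathcal S(m,\sigma)$.

Every time $k$ in stage $n$ satisfies $k\le C(m)n^{2D+7}$. Since $2D+7=m^2-m+7<2m^2$, we have $k^\gamma=o(n)$, which gives (4.3). Stopping at the last block completed by time $k$, and setting the remaining parameters to zero, gives the bound on $E_k$. Inside a block the iterate moves by $O(1/n)$, by Lemma 4.5, so the whole sequence converges.

The error is linear in $(x^{(0)}-x^*,r)$. A general problem is thus a multiple of one in some $\mathcal S(m,\sigma)$, and the constant factor is absorbed because $k^\gamma=o(n)$. □

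**4.3. How much room is left.** No real schedule converges faster than geometrically in the worst case. To see this, let $\sigma\le1/2$. Take the matrix of system 1 in (3.2) with $\delta\in[1/4,1/2]$, and put $b=(1,0,\dots,0)$ and $x^{(0)}=0$. Then $x_1^*=1/(3-2\delta)$. In the coordinates $(\xi,\zeta)$, each step has coefficients affine in $\delta$, so $x_1^{(k)}$ is a polynomial in $\delta$ of degree at most $k$. The polynomial $1-(3-2\delta)x_1^{(k)}$ equals 1 at $\delta=3/2$. By the extremal property of Chebyshev polynomials, its absolute value reaches $18^{-k-1}$ on $[1/4,1/2]$. Hence $E_k(\mathbb R)\ge18^{-k-1}/3$.

So for fixed $m$ and $\sigma\le1/2$, the optimal number of signed steps lies between two positive powers of $\log(1/\varepsilon)$. We do not know whether geometric convergence is possible, or whether $\gamma$ can be made independent of $m$. We also leave open the order of $E_k([0,2])$. Corollary 3.3 does not cover schedules that keep overrelaxing and are accurate only at selected times.

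## 5. Connection with statistical learning methods

The iteration (1.1) is the incremental gradient method for the losses $f_i(x)=\frac12(\langle a_i,x\rangle-b_i)^2$, with learning rate $\alpha_k$. With random indices it is stochastic gradient descent; see [**5**, Section 4].

The three problems in Theorem 3.1 do not depend on the schedule, so the lower bound can be averaged. Suppose that indices and learning rates in $[0,1]$ are drawn by any random rule that does not look at the data. Then for each $k$, one of the three problems has

$$\mathbb E\|x^{(k)}-x^*\|\ge\frac{c}{3k^2}.$$

This covers sampling with replacement, reshuffling, and all preset decay laws in that range.

Lower bounds for arbitrary orderings were proved earlier by Rajput, Lee and Papailiopoulos [**17**] and by Cha, Lee and Yun [**4**]. They have order $1/k$ in distance, and concern a constant learning rate, one permutation per epoch, and wider classes of losses. The upper bound in Theorem 3.1 shows that order $1/k$ is not the limit for least squares with unit rows.

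Theorem 4.1 also applies to nonzero rows of norm at most one, if each step may use the norm of its own row. In that case (2.1) still holds with $\|P_i\|\le2$, and $e^{-\tau P_i}$ is a gradient step on $f_i$ with learning rate $(1-e^{-\tau\|a_i\|^2})/\|a_i\|^2$. The proof is unchanged, and the target is the ordinary, unweighted least squares solution.

Shugart and Altschuler [**19**] used negative step sizes to make gradient descent-ascent converge on saddle point problems. The results above show that such steps also change the attainable rate for convex minimization, when the data are read one row at a time.
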